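# OPTIMAL SCALING OF MALA FOR GENERAL OBSERVABLES IN NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

We study the Metropolis-adjusted Langevin algorithm, with proposal variance proportional to $N^{-1/3}$, for a smooth mean field regression model with $N$ weights. The units are bounded with three bounded derivatives, and the log-prior has bounded second and third derivatives. For initial laws with uniformly integrable densities relative to the posterior, we show that the law of the whole vector of weights after $tN^{1/3}$ steps is approximated in total variation by that of an explicit diffusion. Its diffusion matrix carries a rank one correction, which no fixed set of weights can detect. If the prior satisfies a Poincaré inequality, the same diffusion gives the rescaled asymptotic variance of the algorithm, uniformly over observables bounded in $L^p$, $p>2$. The acceptance rate minimizing the variance of this diffusion depends on the observable. It lies between $0.574$ and $0.712$, and both ends are attained.

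**1. Introduction.** Breyer, Piccioni and Scarlatti [4] considered Bayesian inference on the weights $x_1,\dots,x_N\in\mathbb R^d$ of the regression model

$$y=\frac1N\sum_{i=1}^N h(z;x_i)+\frac{\varepsilon}{\sqrt N},$$

with standard Gaussian noise $\varepsilon$ and independent prior densities $\mu$. Let $\mathbf y\in\mathbb R^n$ collect the responses at the covariates $z_1,\dots,z_n$. With $H=(h(z_k;\cdot))_{k\le n}$ and $U=\mathbf y\cdot H+\log\mu$, the posterior density is

$$\pi_N(x)\propto\exp\Big(\sum_{i=1}^NU(x_i)-\frac1{2N}\Big|\sum_{i=1}^NH(x_i)\Big|^2\Big).\tag{1}$$

The integers $d$ and $n$ are arbitrary and fixed. We always assume the first of the following conditions, and we use the second only where stated.

(H) *$U$ and $H$ are $C^\infty$ and $\int e^U<\infty$. The function $H$ and its derivatives of order at most three are bounded, as are the second and third derivatives of $U$.*

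(P) *The probability density proportional to $e^U$ (equivalently, the prior) satisfies a Poincaré inequality.*

There is a unique $m\in\mathbb R^n$ such that the density $\pi\propto e^\psi$, $\psi=U-m\cdot H$, satisfies $\pi(H)=m$. It is the limiting law of a single weight (Appendix A).

Fix $\ell>0$, and put $\sigma=\ell N^{-1/6}$ and $b=\nabla\log\pi_N$. From the state $X$, the Metropolis-adjusted Langevin algorithm (MALA) proposes

$$Y=X+\sigma W+\tfrac12\sigma^2b(X),\tag{2}$$

where $W$ is standard Gaussian in $\mathbb R^{dN}$. If $Q(x,y)$ is the proposal density, the move is accepted with probability

$$\alpha=1\wedge e^G,\qquad G=\log\frac{\pi_N(Y)Q(Y,X)}{\pi_N(X)Q(X,Y)}.$$

We write $(X_j^{(N)})$ for the chain and $P$ for its kernel.

The main theorem of [4] treats $d=n=1$, with $H$ and all derivatives of $U$ and $H$ bounded and with a stationary start. It states that any fixed number of weights converge, on the time scale $N^{1/3}$, to independent Langevin diffusions. Their speed is largest at acceptance rate $0.574$, as in the product case of Roberts and Rosenthal [19]. Pillai, Stuart and Thiéry [17] found the same rule for changes of measure from a Gaussian law on a Hilbert space. Dobson, Sanz-Serna and Zygalakis [8] derive it for the squared jumping distance on products of multivariate laws.

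In these diffusion limits $\ell$ acts only through a time change, so that a single tuning is best for all functions of the limit (see [20]). In (1), however, the quantity of statistical interest is the regression function $N^{-1}\sum_ih(z;x_i)$. Its fluctuations involve all the weights and are not described by such limits. We shall give an approximation which covers them, along with all bounded functions of the state.

For $F:\mathbb R^d\to\mathbb R$ write $\eta_NF(x)=N^{-1/2}\sum_iF(x_i)$. Tensors carry the Hilbert–Schmidt norm $|\cdot|$. Define

$$\varphi=-\tfrac14\big(\Delta\psi+\tfrac12|\nabla\psi|^2\big),\qquad \tau^2=\pi(|\nabla\varphi|^2)+\tfrac1{24}\pi(|\nabla^3\psi|^2),\qquad \rho^2=\frac{\pi(|\nabla\varphi|^2)}{\tau^2}.$$

By Lemma 7, $0<\tau<\infty$ and $0<\rho\le1$. With $\Phi$ the standard normal distribution function, set

$$c=\frac{\ell^3\tau}2,\qquad a=2\Phi(-c),\qquad v=\ell^2a,\qquad \theta=c\Big(\frac{\Phi'(c)}{\Phi(-c)}-c\Big).\tag{3}$$

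Here $a$ and $v$ are the acceptance rate and the speed found in [4]. The new constant $\theta$ lies in $(0,1)$; see (10). Finally, let

$$u=\frac{\nabla\eta_N\varphi}{\tau\vee|\nabla\eta_N\varphi|},\qquad M=I-\theta\,uu^{\mathsf T},\qquad \mathcal E(g,k)=\frac v2\int\nabla g\cdot M\nabla k\,d\pi_N.\tag{4}$$

Since $(1-\theta)I\le M\le I$, the form $\mathcal E$ with domain $W^{1,2}(\pi_N)$ is the Dirichlet form of a $\pi_N$-reversible diffusion $Z^{(N)}$ on $\mathbb R^{dN}$. For $\theta=0$ this would be the Langevin diffusion run at speed $v$.

THEOREM 1 (Approximation in total variation). *Assume* (H). *Start $X^{(N)}$ and $Z^{(N)}$ from the same law $\nu_N\ll\pi_N$, where*

$$\lim_{R\to\infty}\sup_N\nu_N(d\nu_N/d\pi_N>R)=0.\tag{5}$$

(i) *For $0<t_0<T<\infty$,*

$$\lim_{N\to\infty}\ \sup_{t_0\le t\le T}\big\|\mathrm{Law}\big(X^{(N)}_{[tN^{1/3}]}\big)-\mathrm{Law}\big(Z^{(N)}_t\big)\big\|_{TV}=0.$$

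(ii) *For fixed $0\le t_1<\dots<t_J$, uniformly over measurable $f_1,\dots,f_J:\mathbb R^{dN}\to[-1,1]$,*

$$\mathbb E\prod_jf_j\big(X^{(N)}_{[t_jN^{1/3}]}\big)-\mathbb E\prod_jf_j\big(Z^{(N)}_{t_j}\big)\to0.$$

(iii) *If $\nu_N=\pi_N$, the acceptance rate tends to $a$. Moreover, any fixed number of weights of $X^{(N)}_{[tN^{1/3}]}$ converge weakly in $D[0,T]$ to independent stationary solutions of $dZ_t=\frac v2\nabla\psi(Z_t)\,dt+\sqrt v\,dB_t$.*

Part (iii) contains the theorem of [4], and also allows Gaussian priors and any $d$ and $n$. Condition (5) holds for $\nu_N=\pi^{\otimes N}$ as well as for $\pi_N$.

Our second result concerns the actual Monte Carlo error. For the stationary chain and the stationary diffusion, let

$$\mathrm{var}_N(f)=\lim_{J\to\infty}\frac1J\mathrm{Var}\sum_{j=1}^Jf(X_j^{(N)}),\qquad V_N(f,\ell)=2\int_0^\infty\mathrm{Cov}\big(f(Z_0^{(N)}),f(Z_t^{(N)})\big)\,dt.$$

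The length of the run goes to infinity before $N$ does, so a limit theorem on bounded time intervals does not control $\mathrm{var}_N$. Put $\mathcal L=\Delta+\nabla\psi\cdot\nabla$ and

$$\widehat F=F-\pi(F)-(H-m)\cdot(I+\mathrm{Cov}_\pi H)^{-1}\mathrm{Cov}_\pi(H,F).$$

For $j=0,2$ let $\Psi_j(c)=\int_0^\infty z^j\Phi'(z+c)\,dz$, let $c_j$ maximize $c^{2/3}\Psi_j(c)$, and let $a_j=2\Phi(-c_j)$. Numerically, $a_0\approx0.574$ and $a_2\approx0.712$.

THEOREM 2 (Asymptotic variance and tuning). *Assume* (H) *and* (P), *and fix $p>2$.*

(i) *For each $\ell>0$,*

$$\lim_{N\to\infty}\ \sup_{\pi_N(|f|^p)\le1}\big|N^{-1/3}\mathrm{var}_N(f)-V_N(f,\ell)\big|=0.$$

(ii) *For $F\in L^p(\pi)$, with $A=\pi(\widehat F(-\mathcal L)^{-1}\widehat F)$ and $B=\pi(\varphi\widehat F)/\tau$,*

$$\lim_{N\to\infty}N^{-1/3}\mathrm{var}_N(\eta_NF)=\frac4v\Big(A+\frac{\theta B^2}{1-\theta\rho^2}\Big).\tag{6}$$

(iii) *For large $N$ and nonconstant $f\in L^2(\pi_N)$, every minimizer of $\ell\mapsto V_N(f,\ell)$ has $a\in[a_0,a_2]$. The same holds for* (6) *with $F$ nonconstant, and there $a=a_0$ if and only if $B=0$. The value $a_2$ occurs for $H=0$, a standard Gaussian prior and $F(x)=|x|^2$.*

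Taking $F=h(z;\cdot)$ shows that $0.574$ is optimal for the regression function only under the orthogonality condition $B=0$. The loss is moderate. The proof of (iii) shows that, as measured by $V_N$, the rate $0.574$ is at least $92\%$ efficient for every observable, while the rate $0.65$ is at least $98\%$ efficient.

The correction arises because $G$ has a nonvanishing correlation with the component $u\cdot W$ of the noise, so that rejections alter the variance of the steps in that direction. Each weight carries a part of $u$ of size only $N^{-1/2}$.

Dirichlet forms were brought into optimal scaling by Zanella, Bédard and Kendall [23], who proved Mosco convergence for random walk Metropolis. For that algorithm, Mijatović and Vogrinc [16] used the Poisson equation of the limit to construct control variates and bound their asymptotic variance. Here the observables vary freely with $N$, so we need a uniform comparison of resolvents. Mixing bounds such as [6] do concern the whole vector, but they give orders of magnitude and not its law.

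We obtain no rate of convergence in $N$. Nor do we treat starts far from equilibrium, for which other scalings appear [7, 10, 12]. The average whose sign separates the transient regimes in [10] is, up to a factor, that of $\mathcal L\varphi$.

**2. A joint central limit theorem for the log-acceptance ratio and the noise.** From now on $X\sim\pi_N$ and $Y$ is given by (2). We write $\mathbb E_x$ for expectation given $X=x$, $\|\cdot\|_r$ for the $L^r$ norm under the law of $(X,W)$, and $\langle\cdot,\cdot\rangle$ for the $\pi_N$ pairing. Constants $C$ may depend on the model, on $\ell$ and on fixed exponents, but not on $N$. Estimates are asserted for all large $N$. The symbols $Y_s,G_s$ denote $Y,G$ with $\sigma$ replaced by $s$.

With $S=\eta_N(H-m)$, Lemma 7 gives

$$d\pi_N=z_N^{-1}e^{-|S|^2/2}\,d\pi^{\otimes N},\qquad C^{-1}\le z_N\le1.\tag{7}$$

Laws of large numbers and moment bounds therefore pass from $\pi^{\otimes N}$ to $\pi_N$.

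PROPOSITION 3 (The acceptance ratio). (i) *For every $\lambda>0$,*
$$\limsup_N\sup_{0<s\le\sigma}\mathbb Ee^{\lambda|G_s|}<\infty.$$

(ii) *The functions*

$$|\mathbb E_x\alpha-a|,\qquad|\mathbb E_x[\alpha(W-cu)]|,\qquad\big\|\mathbb E_x[\alpha(W-cu)(W-cu)^{\mathsf T}]-aM\big\|_{op}$$

*are uniformly bounded and tend to zero in $\pi_N$-probability.*

PROOF. For (i) it suffices to treat an arbitrary sequence $s=s_N\in(0,\sigma]$. Let $\mathbb P^0$ be the law of the state and the proposal for the product target $\pi^{\otimes N}$. Denote its noise by $W^0$ and its log-ratio by $G^0$.

*Step 1: the product target.* Under $\mathbb P^0$, $G^0$ is a sum of $N$ independent copies of

$$\gamma=\psi(y)-\psi(x)-\tfrac12(\nabla\psi(x)+\nabla\psi(y))\cdot(y-x)-\tfrac{s^2}8\big(|\nabla\psi(y)|^2-|\nabla\psi(x)|^2\big),$$

where $x\sim\pi$, $w$ is standard Gaussian and $y=x+sw+\frac{s^2}2\nabla\psi(x)$. The variable $R=|w|+|\nabla\psi(x)|$ is sub-Gaussian by Lemma 7, and $|y-x|\le sR$. The first three terms of $\gamma$ form the error of the trapezoidal rule. Hence

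$$|\gamma|\le C\min\{s^2R^2,\ s^3(1+R^3)\}.\tag{8}$$

Since $e^\gamma$ is a likelihood ratio, $\mathbb E^0e^\gamma=1$. For real $\lambda$,

$$|e^{\lambda\gamma}-1-\lambda(e^\gamma-1)|\le C\gamma^2e^{(1+|\lambda|)|\gamma|}.$$

Thus $\mathbb E^0e^{\lambda\gamma}\le1+Cs^6$, and so $\mathbb E^0e^{\lambda G^0}\le C$.

*Step 2: the interaction.* Call a sequence of functions $\xi_N(x,y)$ *negligible* if $\mathbb E^0e^{\lambda|\xi_N|}\to1$ for every $\lambda>0$. Negligible sequences form a vector space. This space is stable under exchanging $x$ and $y$, because the exchanged law has density $e^{G^0}$, which is bounded in $L^2(\mathbb P^0)$.

Let $\zeta=(DS)^{\mathsf T}S$, so that $b=(\nabla\psi(x_i))_i-\zeta$ and $|\zeta|\le C|S|$. As functions of $(x,y)$, the two noises are related by $W=W^0+s\zeta/2$. The density of $(X,Y_s)$ relative to $\mathbb P^0$ is therefore

$$z_N^{-1}e^{-|S(x)|^2/2+\epsilon(x,y)},\qquad\epsilon=-\tfrac s2\zeta\cdot W^0-\tfrac{s^2}8|\zeta|^2.$$

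We have $\mathbb E^0_xe^{\lambda\epsilon}\le e^{Cs^2|S|^2}$, and $S$ is uniformly sub-Gaussian by Hoeffding's inequality. Since also $\epsilon\to0$ in probability, $\epsilon$ is negligible, and the density is bounded in $L^2(\mathbb P^0)$. Moreover,

$$G_s-G^0=\tfrac12\big(|S(x)|^2-|S(y)|^2\big)+\epsilon(y,x)-\epsilon(x,y).$$

The variables $D_i=(H(y_i)-H(x_i))/s$ are independent and are bounded by copies of $CR$. By antisymmetry and (8),
$$2\mathbb E^0D_1=\mathbb E^0[D_1(1-e^\gamma)]=O(s^3)=O(N^{-1/2}).$$
Hence $(S(y)-S(x))/s=N^{-1/2}\sum_iD_i$ is uniformly sub-Gaussian. It follows that $|S(x)|^2-|S(y)|^2$ is $s$ times a uniformly subexponential variable, so $G_s-G^0$ is negligible. Step 1 and the Cauchy–Schwarz inequality now give (i).

*Step 3: the expansion.* Take $s=\sigma$. By Taylor's formula, (8) and dominated convergence, $\sigma^{-3}\gamma$ converges pointwise and in $L^2$ to

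$$-\tfrac1{12}\nabla^3\psi[w,w,w]-\tfrac14w\cdot\nabla^2\psi\nabla\psi=\nabla\varphi(x)\cdot w+\chi(x,w),$$

where $\chi=-\frac1{12}(\nabla^3\psi[w,w,w]-3\nabla\Delta\psi\cdot w)$. As a function of $w$, $\chi$ is a cubic Hermite polynomial with bounded coefficients and variance $|\nabla^3\psi|^2/24$. The limit thus has mean zero and variance $\tau^2$.

As in [3, 21], the identity $\mathbb E^0e^\gamma=1$ determines the mean:
$$\mathbb E^0\gamma=-\mathbb E^0(e^\gamma-1-\gamma)=-\tfrac12\sigma^6\tau^2+o(\sigma^6).$$
Also $|\nabla\eta_N\varphi|\to\rho\tau\le\tau$ in probability. Together with Step 2, this shows that in $\mathbb P^0$-probability

$$G=-2c^2+2c\Big(u\cdot W^0+\frac1{\tau\sqrt N}\sum_j\chi_j\Big)+o(1),\qquad\chi_j=\chi(x_j,W^0_j).\tag{9}$$

Choose sets $\Omega_N$ with $\pi^{\otimes N}(\Omega_N)\to1$ such that, uniformly on $\Omega_N$,

$$|u|\to\rho,\qquad\sigma|S|\to0,\qquad N^{-1}\sum_j\mathbb E^0_x\chi_j^2\to\tau^2(1-\rho^2),$$

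and the remainder in (9) tends to zero in conditional probability.

*Step 4: the joint limit.* Take any points $x\in\Omega_N$ and unit vectors $e\in\mathbb R^{dN}$, and pass to a subsequence along which $e\cdot u(x)\to r$. For fixed $t$ and vectors $\xi=(\xi_1,\dots,\xi_N)$ of bounded norm, the orthogonality of $\chi_j$ to affine functions gives

$$\mathbb E^0_xe^{i\xi_j\cdot W_j^0+it\chi_j/\sqrt N}=e^{-|\xi_j|^2/2}\Big(1-\frac{t^2\mathbb E_x^0\chi_j^2}{2N}+O\Big(\frac{|\xi_j|^2}{\sqrt N}+\frac{|\xi_j|}N+\frac1{N^{3/2}}\Big)\Big).$$

The errors sum to $O(N^{-1/2})$. Multiply over $j$, with $\xi$ a linear combination of $u$ and $e$. Conditionally on $x$, we obtain

$$(G,\ e\cdot W^0)\Longrightarrow\big(2c(\mathcal N-c),\ r\mathcal N+\sqrt{1-r^2}\,\mathcal N'\big),$$

where $\mathcal N,\mathcal N'$ are independent standard Gaussians. The same limit holds for $(G,e\cdot W)$ under $Q(x,\cdot)$. Indeed, both $|W-W^0|$ and the total variation distance between the two proposals are at most $C\sigma|S|$.

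The function $\Phi'(z)(1\wedge e^{2c(z-c)})=\Phi'(z)\wedge\Phi'(z-2c)$ is symmetric about $c$. Its moments of orders $0,1,2$ about $c$ are

$$2\Psi_0(c)=a,\qquad0,\qquad2\Psi_2(c)=2\big[(1+c^2)\Phi(-c)-c\Phi'(c)\big]=a(1-\theta).\tag{10}$$

In particular $\theta<1$, while $\theta>0$ follows from $\Phi'(c)>c\Phi(-c)$. Since $e\cdot W$ is standard Gaussian, uniform integrability shows that $\mathbb E_x[\alpha(e\cdot(W-cu))^j]$ tends to $a$, $0$ and $a(1-\theta r^2)$ for $j=0,1,2$. The points $x$ and vectors $e$ were arbitrary, so this proves the convergence in (ii). Boundedness follows from $\alpha\le1$ and $|u|\le1$. □

For any function $\Xi\ge0$ we have $\mathbb E\,\Xi(Y_s,X)=\mathbb E[\Xi(X,Y_s)e^{G_s}]$. Part (i) and Hölder's inequality therefore give

$$\|\Xi(Y_s,X)\|_r\le C\|\Xi(X,Y_s)\|_q,\qquad1\le r<q,\quad s\le\sigma.\tag{11}$$

**3. Proof of Theorem 1.** Write $\delta g=g(Y)-g(X)$. The law of $(X,Y)$ weighted by $\alpha$ is symmetric, and the rescaled Dirichlet form of the chain is

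$$\mathcal D(g,k)=N^{1/3}\langle(I-P)g,k\rangle=\frac{\ell^2}{2\sigma^2}\mathbb E[\alpha\,\delta g\,\delta k].$$

This identity holds whenever $g$ and $k$ lie in dual Lebesgue spaces.

Call a sequence of functions $F_N$, with values in Euclidean spaces of any dimensions, *slow* if $|\delta F_N|\to0$ in probability. We usually omit the index $N$. By Lemma 11, $u$ is slow.

Since $Db$ is bounded, $\pi_N$ has a Gaussian lower bound whose variance does not depend on $N$. For large $N$, $Qk$ is consequently smooth for all $k\in L^1(\pi_N)$, and

$$\nabla Qk=\sigma^{-1}\big(I+\tfrac{\sigma^2}2Db\big)\mathbb E_x[\delta k\,W]=\big(I+\tfrac{\sigma^2}2Db\big)Q\nabla k.\tag{12}$$

The last expression requires $k\in W^{1,1}(\pi_N)$. We also use Pisier's inequality [18], which holds for $r\ge1$ with a constant independent of the dimension:

$$\mathbb E|F(W)-\mathbb EF(W)|^r\le C_r\,\mathbb E|\nabla F(W)|^r.\tag{13}$$

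PROPOSITION 4 (Linearization of one step). *Let $q>1$ and $g=g_N\in W^{1,q}(\pi_N)$. Suppose that $\nabla g$ is slow and $\|\nabla g\|_q\le C$. Then, for $1\le r<q$,*

$$\|\sigma^{-1}\delta g-\nabla g(X)\cdot(W-cu(X))\|_r\to0,\qquad\|(I-P)g\|_r=o(\sigma).\tag{14}$$

*If $k$ satisfies the same hypotheses with an exponent $q_1$ such that $1/q+1/q_1<1$, then*

$$\mathcal D(g,k)-\mathcal E(g,k)\to0.\tag{15}$$

PROOF. Below, $r$ is any exponent in $(1,q)$. By (11), $\delta\nabla g$ is bounded in each such $L^r$. As it tends to zero in probability, it tends to zero in each of them.

Put $\kappa=(Qg-g)/\sigma$. By Lemma 9, $\delta g/\sigma$ and $\kappa$ are bounded in $L^r$. The gradient of $\delta g/\sigma-\nabla g(X)\cdot W$ with respect to $W$ is $\delta\nabla g$. Applying (13) conditionally on $X$ gives

$$\|\sigma^{-1}\delta g-\nabla g\cdot(W-cu)-\omega\|_r\to0,\qquad\omega=\kappa+c\,u\cdot\nabla g.\tag{16}$$

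It remains to show that $\omega$ vanishes, and we deduce this from reversibility. By (12), $\|\sigma\nabla\kappa\|_r\to0$. Hence $\kappa$ is slow by Lemma 9, and so is $\omega$. By symmetry,

$$\mathbb E\big[\alpha\,\delta g\,(\tanh\omega(X)+\tanh\omega(Y))\big]=0.$$

Slowness then yields $\mathbb E[\alpha\sigma^{-1}\delta g\tanh\omega(X)]\to0$. Insert (16) and condition on $X$. By Proposition 3(ii) the term containing $W-cu$ tends to zero, and we are left with $a\,\mathbb E[\omega\tanh\omega]\to0$. Thus $\omega\to0$ in probability, and hence in every $L^r$ with $r<q$. This is the first claim in (14).

The second claim follows from the first, from $(P-I)g=\mathbb E_x[\alpha\,\delta g]$ and from Proposition 3(ii). Finally, (14) and Hölder's inequality give

$$\mathcal D(g,k)=\frac{\ell^2}2\int\nabla g\cdot\mathbb E_x[\alpha(W-cu)(W-cu)^{\mathsf T}]\nabla k\,d\pi_N+o(1),$$

and Proposition 3(ii) yields (15). □

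We next remove all regularity assumptions on the test function $k$. Let $f=f_N$ be bounded in $L^p$ for some $p>2$, and consider either of two cases:

- $\lambda=1$;
- $\lambda=0$, condition (P) holds and $\pi_N(f)=0$.

Let $g\in W^{1,2}(\pi_N)$ solve

$$\lambda\langle g,k\rangle+\mathcal E(g,k)=\langle f,k\rangle,\qquad k\in W^{1,2}(\pi_N).\tag{17}$$

In the second case a solution exists by Lemma 8, and we take it centered.

PROPOSITION 5 (Comparison of the two forms). *In both cases $\mathcal D(g,g)-\mathcal E(g,g)\to0$, and there are $\varepsilon_N\to0$ such that*

$$|\lambda\langle g,k\rangle+\mathcal D(g,k)-\langle f,k\rangle|\le\varepsilon_N\,\mathcal D(k,k)^{1/2},\qquad k\in L^2(\pi_N).\tag{18}$$

PROOF. By Lemma 12, $g$ is bounded in $W^{1,p_1}$ for some $p_1\in(2,p]$, and $\nabla g$ is slow. The first assertion is therefore (15).

By homogeneity, it suffices to show that the left side of (18) tends to zero along every sequence $k=k_N$ with $\mathcal D(k,k)\le1$. Fix $r\in(2,p_1)$ and let $q<2$ be its conjugate exponent. By Proposition 3(i),

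$$\|\delta k\|_q\le\|\alpha^{1/2}\delta k\|_2\,\|\alpha^{-1/2}\|_{2q/(2-q)}\le C\sigma.$$

Testing against unit vectors shows that $|\mathbb E_x[\delta k\,W]|\le C(\mathbb E_x|\delta k|^q)^{1/q}$. Hence (12) gives

$$\|Qk-k\|_q\le C\sigma,\qquad\|\nabla Qk\|_q\le C.$$

Let $T_t$ be the semigroup generated by $L=\Delta+b\cdot\nabla$, and set

$$\beta=\sigma+\sigma^{-1}\|(I-P)g\|_r,\qquad t=\sigma^2/\beta,\qquad\tilde k=T_tQk.$$

By (14), $\beta\to0$. Thus $t\le\sigma$ and $t/\sigma^2\to\infty$. Lemma 10 shows that $\nabla\tilde k$ is slow and bounded in $L^q$, and that $\|k-\tilde k\|_q\le C\sqrt t$. Consequently,

$$|\mathcal D(g,k-\tilde k)|\le C\sigma^{-2}\,(\sigma\beta)\sqrt t=C\sqrt\beta,\qquad|\langle f-\lambda g,k-\tilde k\rangle|\le C\sqrt t.$$

We may therefore replace $k$ by $\tilde k$. Since $1/p_1+1/q<1$, (15) gives $\mathcal D(g,\tilde k)=\mathcal E(g,\tilde k)+o(1)$. Equation (17) extends by density to test functions in $W^{1,q}$, so $\mathcal E(g,\tilde k)=\langle f-\lambda g,\tilde k\rangle$. □

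PROOF OF THEOREM 1. Put $\Lambda=N^{1/3}(I-P)$, and let $-\widehat\Lambda$ be the generator of $\mathcal E$. Let $\mathcal R=(I+\Lambda)^{-1}$ and $\widehat{\mathcal R}=(I+\widehat\Lambda)^{-1}$. For any sequence with $|f|\le1$, apply (18) with $\lambda=1$ and $k=\mathcal Rf-\widehat{\mathcal R}f$. This gives
$$\|k\|_2^2+\mathcal D(k,k)\le\varepsilon_N\mathcal D(k,k)^{1/2}.$$
Hence $\|\mathcal R-\widehat{\mathcal R}\|_{\infty\to2}\to0$.

Both resolvents are contractions of $L^\infty$ and of $L^2$. By telescoping, the same convergence holds for their powers, and so for polynomials in them. They are self-adjoint with spectrum in $[0,1]$, so Weierstrass' theorem extends the convergence to continuous functions of them. The functions $z\mapsto e^{-t(1/z-1)}$, $t_0\le t\le T$, form a compact subset of $C[0,1]$. Therefore

$$\sup_{t_0\le t\le T}\|e^{-t\Lambda}-e^{-t\widehat\Lambda}\|_{\infty\to2}\to0.$$

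To return to discrete time, note that $z^{[tN^{1/3}]}-e^{-tN^{1/3}(1-z)}\to0$ uniformly over $z\in[-1+\varepsilon,1]$ and $t\ge t_0$. Let $k$ be the spectral projection of $f$, for $P$, on $[-1,-1+\varepsilon]$. Let $\Omega=\{x:\mathbb E_x\alpha\le(1+a)/2\}$, so that $\pi_N(\Omega)\to1$. Counting only the rejected steps of the stationary chain, we get

$$\varepsilon\|k\|_2^2\ge\langle k,(I+P)k\rangle=\tfrac12\mathbb E\big(k(X^{(N)}_0)+k(X^{(N)}_1)\big)^2\ge(1-a)\|k1_\Omega\|_2^2.$$

Since $\|k\|_2^2=\langle f,k\rangle\le\|k\|_1$, it follows that
$$\|k\|_2\le\sqrt{\varepsilon/(1-a)}+\pi_N(\Omega^c)^{1/2}.$$
Letting $N\to\infty$ and then $\varepsilon\to0$, we obtain

$$\sup_{t_0\le t\le T}\|P^{[tN^{1/3}]}-e^{-t\widehat\Lambda}\|_{\infty\to2}\to0.\tag{19}$$

Part (i) follows from (19) and (5), by separating the set where $d\nu_N/d\pi_N>R$. For (ii), write each expectation as an alternating product of transition operators and multiplications by the $f_j$, and replace the transition operators one at a time using (19). The rounding of time increments is harmless, because $t\mapsto e^{-t\widehat\Lambda}$ is Lipschitz in $L^2$ operator norm for $t\ge t_0$, uniformly in $N$.

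In (iii), the acceptance rate is given by Proposition 3. Let $\mathcal G=\frac v2\sum_{i\le J}\mathcal L_i$ act on the first $J$ weights. For $g\in C_c^\infty(\mathbb R^{dJ})$,

$$\|\tfrac v2Lg-\mathcal Gg\|_2+\|u\cdot\nabla g\|_2=O(N^{-1/2}).$$

Thus $|\mathcal E(g,k)+\langle\mathcal Gg,k\rangle|\le CN^{-1/2}\|k\|_{W^{1,2}}$, which implies $\|\widehat{\mathcal R}(I-\mathcal G)g-g\|_2\to0$. Now $C_c^\infty$ is a core for $\mathcal G$, and $\pi_N\le C\pi^{\otimes N}$. Hence $\|\widehat{\mathcal R}f-(I-\mathcal G)^{-1}f\|_2\to0$ for each $f\in L^2(\pi^{\otimes J})$. The polynomial argument above gives $\|e^{-t\widehat\Lambda}f-e^{t\mathcal G}f\|_2\to0$. With (ii) and the convergence of marginals in Lemma 7, this identifies the finite-dimensional distributions.

For tightness we use a forward–backward decomposition, as in [14]. Let $d_j$ be the $j$th increment of one scalar coordinate, so that $\|d_j\|_4\le C\sigma$. Put $\bar d_j=\mathbb E[d_{j+1}\mid X^{(N)}_j]$. Then

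$$2d_j=(d_j-\bar d_{j-1})+(d_j+\bar d_j)+(\bar d_{j-1}-\bar d_j).$$

The first term is a martingale difference. By reversibility, the second is a reversed martingale difference. The third telescopes. Burkholder's inequality gives $\mathbb E|d_1+\dots+d_j|^4\le C\sigma^4j^2$, and stationarity and Kolmogorov's criterion make the linearly interpolated paths tight. The largest jump tends to zero in probability because $N^{1/3}\sigma^4\to0$. □

**4. Proof of Theorem 2.** For (i), take any sequence $f$ bounded in $L^p$, which we may center. The spectral formula for reversible chains [11] reads

$$N^{-1/3}\mathrm{var}_N(f)=2\|f\|_*^2-N^{-1/3}\|f\|_2^2,\qquad\|f\|_*=\sup_{\mathcal D(k,k)\le1}\langle f,k\rangle.$$

Let $g$ solve (17) with $\lambda=0$. By (18), $\|f\|_*$ differs from $\mathcal D(g,g)^{1/2}$ by at most $\varepsilon_N$. Also $\mathcal D(g,g)=\mathcal E(g,g)+o(1)$, and $2\mathcal E(g,g)=V_N(f,\ell)$ is bounded. This proves (i).

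For the remaining parts, let $\mathcal H$ be the space of gradients of functions in $W^{1,2}(\pi_N)$. It is closed in $L^2$ by Lemma 8. Let $\Gamma$ be the operator on $\mathcal H$ given by multiplication by $uu^{\mathsf T}$ followed by orthogonal projection. Then $0\le\Gamma\le I$. With $w_N=\nabla(-L)^{-1}(f-\pi_N(f))$, equation (17) becomes $\frac v2(I-\theta\Gamma)\nabla g=w_N$. Therefore

$$V_N(f,\ell)=\frac4v\langle w_N,(I-\theta\Gamma)^{-1}w_N\rangle.\tag{20}$$

Neither $\Gamma$ nor $w_N$ depends on $\ell$.

For (ii), let $f=\eta_NF$ with $\pi(F)=0$. This sequence is bounded in $L^p$ by (7) and the Marcinkiewicz–Zygmund inequality. Define the nonnegative operator $\mathcal KF=(H-m)\cdot\pi((H-m)F)$, so that $\widehat F=(I+\mathcal K)^{-1}F$. For $g\in C_c^\infty(\mathbb R^d)$,

$$-L\eta_Ng=\eta_N(-\mathcal Lg)+S\cdot\frac1N\sum_iDH(x_i)\nabla g(x_i)=\eta_N\big((I+\mathcal K)(-\mathcal Lg)\big)+o(1)$$

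in $L^2$, by the law of large numbers and integration by parts. By Lemma 8, it follows that

$$\|w_N-\nabla\eta_Ng\|_2\to0,\qquad-\mathcal Lg=\widehat F,\tag{21}$$

whenever $F\in(I+\mathcal K)\mathcal LC_c^\infty$. These functions are dense among the centered elements of $L^2(\pi)$. Both terms in (21) are linear in $F$ and bounded by $C\|F\|_{L^2(\pi)}$, so (21) holds for every $F$.

The law of large numbers and uniform integrability also give $\|u-\tau^{-1}\nabla\eta_N\varphi\|_2\to0$ and, for each $k\in W^{1,2}(\pi)$,

$$\big\|\Gamma\nabla\eta_Nk-\tau^{-2}\pi(\nabla\varphi\cdot\nabla k)\,\nabla\eta_N\varphi\big\|_2\to0.$$

Apply this to $k=g$ and to $k=\varphi$, noting that $\pi(\nabla\varphi\cdot\nabla g)=\tau B$. We find
$$\|w_N\|_2^2\to A,\qquad\langle w_N,\Gamma^jw_N\rangle\to B^2\rho^{2j-2}\quad(j\ge1).$$
Expanding (20) in powers of $\theta$ and using (i) proves (6).

For (iii), let $\varpi$ be the spectral measure of $\Gamma$ at $w_N$, and put $s_j(c)=c^{2/3}\Psi_j(c)$. By (3), (10) and (20),

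$$V_N(f,\ell)=2\Big(\frac\tau2\Big)^{2/3}\int_{[0,1]}\frac{\varpi(dr)}{(1-r)s_0(c)+rs_2(c)}.\tag{22}$$

Each $\Psi_j$ is log-concave by Prékopa's theorem, so $s_0$ and $s_2$ are strictly log-concave. Their maximizers are $c_0\approx0.562$ and $c_2\approx0.369$. Thus (22) strictly decreases on $(0,c_2]$ and strictly increases on $[c_0,\infty)$, which locates its minimizers.

The limit (6) has the same form, with $\varpi$ giving mass $A-B^2/\rho^2\ge0$ to $0$ and mass $B^2/\rho^2$ to $\rho^2$. If $B=0$, its minimizer is $c_0$. If $B\ne0$, its derivative at $c_0$ is positive, since $s_0'(c_0)=0>s_2'(c_0)$. In the Gaussian example $\rho=1$ and $\nabla g$ is a multiple of $\nabla\varphi$, so $A=B^2$ and the minimizer is $c_2$. □

By (22), the efficiency $\inf_{\ell'}V_N(f,\ell')/V_N(f,\ell)$ is at least $\min_{j=0,2}s_j(c)/s_j(c_j)$. This bound is about $0.923$ at $a=0.574$ and $0.982$ at $a=0.65$.

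REMARK 6. Under (P), Theorem 1(i) is false if $\theta$ is replaced by zero in (4). If it were true, the two diffusions would have asymptotically equal stationary covariances for bounded observables, and by truncation for observables bounded in $L^p$. These covariances decay exponentially, uniformly in $N$, by Lemma 8. Hence (6) would equal $4A/v$. But $B>0$ when $\widehat F=\varphi-\pi(\varphi)$.

## APPENDIX A.

Here we collect the properties of the target. The comparison with a product measure is the one used in Appendix A of [4].

LEMMA 7. *The vector $m$ exists and is unique, and* (7) *holds. The law of $J$ fixed weights tends to $\pi^{\otimes J}$ in total variation, and $\nu_N=\pi^{\otimes N}$ satisfies* (5). *The function $\nabla\psi$ is sub-Gaussian under $\pi$, and $\varphi$ is a nonconstant element of $W^{1,2}(\pi)$. For some $K\ge1$ and every $r<\infty$,*

$$\|DS\|_{op}\le C,\qquad\|Db\|_{op}\le K,\qquad|\Delta b|\le C\sqrt N,\qquad\|b\|_r\le C\sqrt N.\tag{23}$$

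PROOF. The equation $\pi(H)=m$ characterizes the minimum of the strictly convex, coercive function $\frac12|m|^2+\log\int e^{U-m\cdot H}$. Completing the square gives (7), and Jensen's inequality gives $z_N\ge\exp(-\frac12\pi(|H-m|^2))$.

The function $e^{-|\cdot|^2/2}$ is Lipschitz, and $J$ weights contribute $O(N^{-1/2})$ to $S$. Their density relative to $\pi^{\otimes J}$ is therefore $1+O(N^{-1/2})$. Condition (5) for $\pi^{\otimes N}$ follows from the tightness of $S$.

Sub-Gaussianity of the score follows from a known argument. Exponentiate and integrate the inequality $\psi(x+e)\ge\psi(x)+e\cdot\nabla\psi(x)-C|e|^2$ to obtain $\pi(\exp(e\cdot\nabla\psi))\le\exp(C|e|^2)$. In particular, $\varphi$ and $\nabla\varphi$ have all moments. Since $\Delta e^{\psi/2}=-2\varphi e^{\psi/2}$ and the Laplacian has no eigenfunction in $L^2(\mathbb R^d)$, $\varphi$ is not constant.

The bound on $DS$ is immediate. The matrix $Db+(DS)^{\mathsf T}DS$ is block diagonal with bounded blocks, and $|b_i-\nabla\psi(x_i)|\le C$. This gives the second and fourth bounds in (23). Finally, $\Delta b$ is the gradient of

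$$\sum_i\Delta\psi(x_i)-\frac1N\sum_i|DH(x_i)|^2-\frac1N\sum_{i,j}(H(x_i)-m)\cdot\Delta H(x_j),$$

and each of its $N$ blocks is bounded. □

The proof of the next lemma is that of Wang [22], which follows Guillin, Liu, Wu and Zhang [9]. We include it because our assumptions differ.

LEMMA 8. *Under* (P), *$\pi$ and $\pi_N$ satisfy Poincaré inequalities with a constant independent of $N$, for large $N$.*

PROOF. The density $\pi$ and the conditional densities of one weight under $\pi_N$ are uniformly bounded perturbations of $e^U$. They therefore have spectral gaps at least some $\lambda_0>0$. A gap of at least $\lambda$ is equivalent to the inequality $\int(Lg)^2\ge\lambda\int|\nabla g|^2$ for the corresponding generator ([2], Proposition 4.8.3). For $g\in C_c^\infty$, Bochner's formula gives

$$\int(Lg)^2d\pi_N=\int\big(|\nabla^2g|^2-\nabla g\cdot Db\,\nabla g\big)\,d\pi_N.$$

By the conditional inequalities, the diagonal blocks contribute at least $\lambda_0\|\nabla g\|_2^2$. The other blocks contribute at least the integral of

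$$\frac1N\sum_{i\ne j}\big(DH(x_i)\nabla_ig\big)\cdot\big(DH(x_j)\nabla_jg\big)\ge-\frac CN|\nabla g|^2.$$

The gap of $\pi_N$ is thus at least $\lambda_0-C/N$. □

## APPENDIX B.

This appendix proves the analytic estimates used in Section 3. They rely on Section 2 and Appendix A, and on no result of Sections 3 and 4. Inequalities for Sobolev functions are proved for $C_c^\infty$ functions and extended by density.

LEMMA 9. *Let $1\le r<q<\infty$, and let $F\in W^{1,q}(\pi_N)$ take values in any Euclidean space. Then $\|\delta F\|_r\le C\sigma\|DF\|_q$.*

PROOF. We have

$$\frac d{ds}F(Y_s)=DF(Y_s)\Big(\frac{Y_s-X}s+\frac s2b(X)\Big).$$

Fix $r_1\in(r,q)$. By (11), the $L^r$ norm of this derivative is at most $C\|DF(X)\widetilde W\|_{r_1}$, where

$$\widetilde W=-W+\tfrac s2\big(b(Y_s)-b(X)\big).$$

For fixed $X=x$, $\widetilde W$ is a $2$-Lipschitz function of $W$. By (23), the drift of the proposal changes $b$ by at most $Cs^2|b(x)|$. By the heat equation, Gaussian averaging changes it by at most $\frac{s^2}2\sup|\Delta b|$. Hence

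$$|\mathbb E_x\widetilde W|\le C\sigma^3\big(\sqrt N+|b(x)|\big),$$

which is bounded in every Lebesgue space with finite exponent.

Apply (13), with exponent $r_1\vee2$, to each component of $DF(x)\widetilde W$, and sum using Minkowski's inequality. This gives
$$(\mathbb E_x|DF(x)\widetilde W|^{r_1})^{1/r_1}\le C|DF(x)|\,(1+|\mathbb E_x\widetilde W|).$$
Now use Hölder's inequality and integrate over $s\in(0,\sigma]$. □

Let $(\xi_t)$ be the stationary diffusion with generator $L$ and semigroup $T_t$.

LEMMA 10. *For $1<q\le2$, $t\le1$ and $g\in W^{1,q}(\pi_N)$,*

$$|\nabla T_tg-T_t\nabla g|\le Ct\,T_t|\nabla g|,\qquad\|T_tg-g\|_q\le C\sqrt t\,\|\nabla g\|_q.\tag{24}$$

*If $\|\nabla g_N\|_q\le C$, $t_N\to0$ and $t_N/\sigma^2\to\infty$, then $\nabla T_{t_N}g_N$ is bounded in $L^q$ and slow.*

PROOF. By (23), the Jacobian of the stochastic flow of $L$ differs from $I$ by at most $e^{Kt}-1$ in operator norm. This gives the first estimate.

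The second follows from Ledoux's duality argument [13]. The bound on $Db$ implies the reverse Poincaré inequality $|\nabla T_sf|^2\le Cs^{-1}T_s(f^2)$ for $s\le1$ ([2], Theorem 4.7.2). If $r\ge2$ is conjugate to $q$, then

$$|\langle g-T_tg,f\rangle|=\Big|\int_0^t\langle\nabla g,\nabla T_sf\rangle\,ds\Big|\le C\sqrt t\,\|\nabla g\|_q\|f\|_r.$$

For the last assertion it suffices, by (24) and (11), to show that $T_t\nabla g$ is slow. Write $\nabla g=F_1+F_2$ with $F_1=\nabla g\,1_{\{|\nabla g|\le R\}}$. The spectral theorem, applied to each component, gives $\|DT_tF_1\|_2\le Rt^{-1/2}$. For $1<q_1<q$ we have $\|T_tF_2\|_{q_1}\le CR^{1-q/q_1}$. By Lemma 9 and (11),

$$\|\delta T_t\nabla g\|_1\le CR\,\sigma t^{-1/2}+CR^{1-q/q_1}.$$

Let $N\to\infty$ and then $R\to\infty$. □

LEMMA 11. *The sequence $u$ is slow. If $t_N\to0$, then $|u(\xi_{t_N})-u(\xi_0)|\to0$ in probability.*

PROOF. Choose a Lipschitz vector field $F$ within $\varepsilon$ of $\nabla\varphi/\tau$ in $L^2(\pi)$. Let $\tilde u(x)$ be the projection of $N^{-1/2}(F(x_i))_i$ onto the unit ball. Then $\|u-\tilde u\|_2\le C\varepsilon$, and $\tilde u$ has Lipschitz constant at most $N^{-1/2}\mathrm{Lip}(F)$. By (23), $\mathbb E|Y-X|^2\le CN\sigma^2$ and $\mathbb E|\xi_t-\xi_0|^2\le CNt$. Both claims thus hold for $\tilde u$. They pass to $u$ by (11) and stationarity, on letting $\varepsilon\to0$. □

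The last lemma uses Bakry's theorem on Riesz transforms [1], in the form of [5], Corollary 4. For a smooth positive density whose logarithm has Hessian at most $KI$, with $K>0$, it states that in any dimension

$$\|\nabla(K-L)^{-1/2}f\|_r\le12\Big(\max\Big\{r,\frac r{r-1}\Big\}-1\Big)\|f\|_r,\qquad1<r<\infty.\tag{25}$$

We combine it with the perturbation argument of Meyers [15].

LEMMA 12. *In both cases of* (17), *there is $p_1\in(2,p]$ such that $\|g\|_{p_1}+\|\nabla g\|_{p_1}\le C$. Moreover, $\nabla g$ is slow.*

PROOF. Put $\lambda'=2\lambda/v$. Let $\Pi$ be the identity if $\lambda=1$, and the centering operator if $\lambda=0$. The operator

$$\mathcal S=(\lambda'-L)^{-1}\Pi=\int_0^\infty e^{-\lambda't}T_t\Pi\,dt$$

is bounded on each $L^r$, $1<r<\infty$, uniformly in $N$. For $\lambda=0$ this follows by interpolating the exponential decay in $L^2$ given by Lemma 8 with the trivial bounds in $L^1$ and $L^\infty$. Furthermore,

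$$\mathcal S=(K-L)^{-1/2}\big[\Pi+(K-\lambda')\mathcal S\big](K-L)^{-1/2},$$

and $(K-L)^{-1/2}$ is bounded on $L^r$ by subordination. Let $\nabla^*$ be the adjoint of $\nabla$ under $\pi_N$. By (25) and duality, $\nabla\mathcal S$, $\mathcal S\nabla^*$ and $\nabla\mathcal S\nabla^*$ are uniformly bounded on each $L^r$.

The last of these operators has norm at most one on $L^2$. By the Riesz–Thorin theorem, there is $p_1\in(2,p]$, independent of $N$, for which its $L^{p_1}$ norm is at most $\theta^{-1/2}$. Equation (17) can be written as

$$g=\tfrac2v\,\mathcal Sf+\theta\,\mathcal S\nabla^*(uu^{\mathsf T}\nabla g).\tag{26}$$

Since $|u|\le1$, taking gradients exhibits $\nabla g$ as the fixed point of an affine map which contracts both $L^2$ and $L^{p_1}$ by a factor at most $\sqrt\theta$. Thus $\|\nabla g\|_{p_1}\le C$, and (26) then bounds $\|g\|_{p_1}$.

For slowness, take $t=\sigma$ and $g_t=T_tg$. By (24) and Jensen's inequality,

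$$\int\nabla g_t\cdot M\nabla g_t\,d\pi_N\le\mathbb E\big[\nabla g(\xi_t)\cdot M(\xi_0)\nabla g(\xi_t)\big]+O(t).$$

By Lemma 11, the bounded variable $\|M(\xi_t)-M(\xi_0)\|_{op}$ tends to zero in probability. As $p_1>2$, we conclude that $\mathcal E(g_t,g_t)\le\mathcal E(g,g)+o(1)$. Also $\|g_t-g\|_2\to0$ by (24).

Let $\mathcal J(k)=\lambda\|k\|_2^2+\mathcal E(k,k)-2\langle f,k\rangle$, which $g$ minimizes. Then

$$\tfrac v2(1-\theta)\|\nabla g_t-\nabla g\|_2^2\le\mathcal J(g_t)-\mathcal J(g)\le o(1).$$

By Lemma 10, $\nabla g_t$ is slow. By (11), so is $\nabla g$. □

## REFERENCES

[1] Bakry, D. (1987). Étude des transformations de Riesz dans les variétés riemanniennes à courbure de Ricci minorée. *Lecture Notes in Math.* **1247** 137–172.

[2] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

[3] Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M. and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* **19** 1501–1534.

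[4] Breyer, L. A., Piccioni, M. and Scarlatti, S. (2004). Optimal scaling of MaLa for nonlinear regression. *Ann. Appl. Probab.* **14** 1479–1505.

[5] Carbonaro, A. and Dragičević, O. (2013). Bellman function and linear dimension-free estimates in a theorem of Bakry. *J. Funct. Anal.* **265** 1085–1104.

[6] Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T. and Rigollet, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. In *Proc. 34th Conference on Learning Theory*.

[7] Christensen, O. F., Roberts, G. O. and Rosenthal, J. S. (2005). Scaling limits for the transient phase of local Metropolis–Hastings algorithms. *J. R. Stat. Soc. Ser. B* **67** 253–268.

[8] Dobson, P., Sanz-Serna, J. M. and Zygalakis, K. C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

[9] Guillin, A., Liu, W., Wu, L. and Zhang, C. (2022). Uniform Poincaré and logarithmic Sobolev inequalities for mean field particle systems. *Ann. Appl. Probab.* **32** 1590–1614.

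[10] Jourdain, B., Lelièvre, T. and Miasojedow, B. (2014). Optimal scaling for the transient phase of Metropolis Hastings algorithms: the longtime behavior. *Bernoulli* **20** 1930–1978.

[11] Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

[12] Kuntz, J., Ottobre, M. and Stuart, A. M. (2016). Non-stationary phase of the MALA algorithm. arXiv:1608.08379.

[13] Ledoux, M. (1994). A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* **121** 951–959.

[14] Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

[15] Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* **17** 189–206.

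[16] Mijatović, A. and Vogrinc, J. (2017). Asymptotic variance for random walk Metropolis chains in high dimensions: logarithmic growth via the Poisson equation. arXiv:1707.08510.

[17] Pillai, N. S., Stuart, A. M. and Thiéry, A. H. (2012). Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions. *Ann. Appl. Probab.* **22** 2320–2356.

[18] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241.

[19] Roberts, G. O. and Rosenthal, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. Ser. B* **60** 255–268.

[20] Roberts, G. O. and Rosenthal, J. S. (2001). Optimal scaling for various Metropolis–Hastings algorithms. *Statist. Sci.* **16** 351–367.

[21] Vogrinc, J. and Kendall, W. S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* **31** 972–1019.

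[22] Wang, S. (2024). Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.

[23] Zanella, G., Bédard, M. and Kendall, W. S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* **127** 4053–4082.
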